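# Newton's Method and Its Acceleration at Singular Solutions of Mixed Order

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Newton's method near a singular solution of $F(x)=0$, $F:\mathbb R^n\to\mathbb R^n$, at which the equations vanish to different orders $1\le p_1<\dots<p_r=p$. We assume that the remainder after the leading homogeneous terms obeys a Dini bound. We also assume that the leading terms have a nonsingular Jacobian in some direction on which those of order below $p$ vanish. Then Newton's method converges from a starlike domain with ratio $1-1/p$, and a cycle of $r$ scalar step lengths, the last tending to $p$, converges superlinearly. The results of Oberlin and Wright for 2-regular solutions with strongly semismooth Jacobians correspond to the orders 1 and 2 with a linear modulus. In that case we obtain superlinear convergence without losing any of their starting directions. We show that no weaker modulus can replace the Dini condition, even for twice continuously differentiable maps. The results apply to complementarity problems that are not 2-regular in any direction.

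**Keywords** Nonlinear Equations · Singular Solutions · Newton's Method · $p$-regularity · Semismooth Functions · Complementarity Problems

**Mathematics Subject Classification** 65H10 · 90C33

## 1 Introduction

Let $x^*$ be a zero of $F:\mathbb R^n\to\mathbb R^n$ at which the Jacobian is singular. Our subject is the local behavior of

$$x_{k+1}=x_k-\alpha_kF'(x_k)^{-1}F(x_k),\tag{1}$$

which is Newton's method when $\alpha_k\equiv1$.

Oberlin and Wright [15] assume that $F'$ is strongly semismooth at $x^*$ and that $F$ is 2-regular in some direction of $\ker F'(x^*)$. They prove that Newton's method converges with ratio $1/2$ from a starlike domain. They also prove that alternating the step lengths $1$ and $\alpha\in[1,2)$ gives the two-step ratio $\frac12(1-\frac\alpha2)$.

The 2-regularity condition fails as soon as one equation vanishes to third order. Griewank's theory of higher-order singularities [5] allows such equations, but then requires all degenerate equations to have the same order. This is restrictive for the smooth reformulation of complementarity problems used in [15], where a violation of strict complementarity normally produces an equation of order exactly two.

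In this paper we allow any number of orders $p_1<\dots<p_r=p$, which need not be integers. Our hypothesis, Assumption 1, consists of a Dini bound on the remainder and a regularity condition in a single direction. The null space may have any dimension, and $x^*$ need not be isolated.

In the first part of the paper we prove two convergence theorems under this hypothesis. Theorem 1 gives the ratio $1-1/p$ for Newton's method and a convergence criterion for periodic step lengths. Theorem 2 gives the acceleration. For the orders $1,2,\dots,p$, the cycle

$$1,\quad\frac p{p-1},\quad\frac p{p-2},\quad\dots,\quad\frac p2,\quad\alpha\qquad(0<\alpha<p)\tag{2}$$

reduces the error asymptotically by the factor $\frac1p(1-\frac\alpha p)$. It becomes superlinear when $\alpha$ tends to $p$ at a suitable speed.

In the second part we examine sharpness (Section 6) and treat complementarity problems (Section 7). Among the directions where the leading terms have a nonsingular Jacobian, our regularity condition selects exactly those that are stable for Newton's method. For every modulus that violates the Dini condition, we construct a $C^2$ map with no starlike domain of convergence.

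Definitions are collected in Section 2, and earlier work is discussed in Section 3.

## 2 Definitions and Properties

The norm is Euclidean and $\mathcal S$ is the unit sphere. An open set is a *starlike domain* about $x^*$ if it contains the open segment from $x^*$ to each of its points. Examples are the *truncated cones* around directions $t\in\mathcal S$,

$$\mathcal C(t,\eta):=\{x^*+su\mid \|u-t\|<\eta,\ 0<s<\eta\},\qquad0<\eta<1,$$

and all unions of such sets. In proofs we translate so that $x^*=0$.

### 2.1 Smoothness Conditions

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to[0,\infty)$ with $\omega(0+)=0$. It is a *Dini modulus* if $\int_0^1\omega(\tau)\,d\tau/\tau<\infty$. For $0<\lambda<1$, monotonicity gives

$$\frac1{\log(1/\lambda)}\int_0^\rho\frac{\omega(\tau)}\tau d\tau\ \le\ \sum_{j\ge0}\omega(\rho\lambda^j)\ \le\ \omega(\rho)+\frac1{\log(1/\lambda)}\int_0^\rho\frac{\omega(\tau)}\tau d\tau.\tag{3}$$

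Let $\mathbb R^n=Y_1\oplus\dots\oplus Y_r$, with nonzero subspaces $Y_i$ and associated projections $P_i$. Fix real numbers $1\le p_1<\dots<p_r=p$ with $p>1$, and an open cone $K\subseteq\mathbb R^n\setminus\{0\}$.

**Definition 1 (Graded expansion).** Let $F$ be continuous near $x^*$, with $F(x^*)=0$, and continuously differentiable on the part of $x^*+K$ near $x^*$. A map $H:K\to\mathbb R^n$ with locally Lipschitz derivative is a *graded expansion* of $F$ with modulus $\omega$ if, for each $i$,

$$P_iH(su)=s^{p_i}P_iH(u)\qquad(s>0,\ u\in K)$$

and

$$\|P_i(F'(x^*+u)-H'(u))\|\le\omega(\|u\|)\,\|u\|^{p_i-1}\qquad(u\in K,\ \|u\|\text{ small}).\tag{4}$$

We use the notation

$$D:=\sum_ip_iP_i,\qquad\Delta:=pI-D,\qquad Z:=(I-P_r)H,\qquad\mu_i:=\frac{p+1-p_i}p.$$

Thus $Z$ collects the leading terms of order below $p$, and $\mu_r=1/p$.

### 2.2 Regularity and Admissible Directions

Define the cones

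$$\mathcal U:=\{u\in K\mid H'(u)\text{ is nonsingular}\},\qquad\mathcal M:=\{u\in\mathcal U\mid Z(u)=0\}.$$

Our regularity condition is $\mathcal M\ne\emptyset$.

Write $V(x):=F'(x)^{-1}F(x)$, and $V_0(u):=H'(u)^{-1}H(u)$ for $u\in\mathcal U$. The map $V_0$ is positively homogeneous of degree one. Euler's identity $H'(u)u=DH(u)$ and the equality $\Delta H=\Delta Z$ give

$$pV_0(u)=u+H'(u)^{-1}\Delta Z(u).\tag{5}$$

**Definition 2 (Admissible direction).** Given step lengths $\alpha_k\in(0,p)$, the *model iterates* from $t\in\mathcal S$ are

$$v_0=t,\qquad v_{k+1}=v_k-\alpha_kV_0(v_k).$$

We call $t$ *admissible* if all $v_k$ lie in $\mathcal U$ and $v_k/\|v_k\|$ converges to a point of $\mathcal M$. We call it *finitely admissible* if $v_0,\dots,v_{m-1}\in\mathcal U$ and $v_m\in\mathcal M$ for some $m\ge0$.

By (5), $v_{k+1}=(1-\alpha_k/p)v_k$ whenever $v_k\in\mathcal M$. Hence finitely admissible directions, which include all of $\mathcal M\cap\mathcal S$, are admissible.

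### 2.3 Relation to 2-regularity and $p$-regularity

Suppose that $F'$ is Lipschitz near the singular solution $x^*$ and directionally differentiable there. Then $(F')'(x^*;\cdot)$ is Lipschitz and positively homogeneous. Let $\omega_0$ be a modulus such that, for small $u$,

$$\|F'(x^*+u)-F'(x^*)-(F')'(x^*;u)\|\le\omega_0(\|u\|)\|u\|.\tag{6}$$

If $F'$ is strongly semismooth at $x^*$, then (6) holds with $\omega_0(\rho)=O(\rho)$; see [15, (5)].

Let $N=\ker F'(x^*)$, let $P$ be the orthogonal projection onto $N_*=\ker F'(x^*)^T$, and put $G(u):=P(F')'(x^*;u)$. The map $F$ is *2-regular* in the direction $u$ if $G(u)|_N:N\to N_*$ is nonsingular. For such $u$, set

$$g(u):=(G(u)|_N)^{-1}G(u)u.$$

The domains in [15] contain a segment in the direction $t$ exactly when

$$F\text{ is 2-regular in the directions }t\text{ and }g(t),\quad\text{with }g(t)\ne0;\tag{7}$$

see [15, (32) and (35)].

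**Proposition 1** *Under (6), the map $H(u)=F'(x^*)u+\frac12G(u)u$ is a graded expansion on $K=\mathbb R^n\setminus\{0\}$, with $p=2$ and modulus $O(\omega_0(\rho)+\rho)$. The map $Z$ is linear, and $\mathcal M$ is the set of 2-regular directions in $N$. If $\alpha_0=1$, every $t\in\mathcal S$ satisfying (7) is finitely admissible.*

*Proof* Give $\operatorname{range}F'(0)$ the order 1, omitting this block if it is trivial, and give $N_*$ the order 2. The maps $u\mapsto s^{-2}PF(su)$ vanish at $0$. By (6), their derivatives converge to $G$ uniformly on bounded sets as $s\downarrow0$. The maps therefore converge to a $C^1$ map with derivative $G$, and integration along rays identifies the limit as $\frac12G(u)u$. Hence $H'(u)=F'(0)+G(u)$, and (4) follows from (6) and the Lipschitz property of $F'$.

The two terms of $H'(u)$ take values in complementary subspaces. So $H'(u)$ is nonsingular exactly when $G(u)|_N$ is. Since $Z(u)=F'(0)u$, the description of $\mathcal M$ follows.

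Finally, $v_1=t-V_0(t)$ satisfies $H'(t)v_1=\frac12G(t)t$. Thus $v_1\in N$ and $v_1=\frac12g(t)$, which lies in $\mathcal M$ under (7). ∎

Smooth maps have graded expansions of higher order. Let $F\in C^{p+1}$ for an integer $p\ge2$. Let $L_i$ be the span of all vectors $F^{(j)}(x^*)[u]^j$ with $1\le j\le i$, put $L_0=\{0\}$, and suppose $L_{p-1}\ne\mathbb R^n$. For $i<p$ let $Y_i$ complement $L_{i-1}$ in $L_i$, and let $Y_p$ complement $L_{p-1}$ in $\mathbb R^n$. Then $P_iF^{(j)}(x^*)=0$ for $j<i$. After trivial blocks are discarded, Taylor's theorem gives (4) with $\omega(\rho)=O(\rho)$ and

$$H(u)=\sum_{i=1}^p\frac1{i!}P_iF^{(i)}(x^*)[u]^i.$$

This construction comes from Tret'yakov's theory of $p$-regularity [1,17]. Up to a scaling of its blocks, $H'(d)$ is the $p$-factor operator of that theory, and $d\in\mathcal U$ means that $F$ is $p$-regular along $d$.

## 3 Prior Work

*Linear Convergence.* Reddien [16] proved convergence from cones around the null space, and Decker, Keller, and Kelley [2] obtained rates for singularities of higher order. Griewank [5] established starlike domains for regular singularities of any order, which in our notation have the orders $1$ and $p$ only. Oberlin and Wright [15] reduced the smoothness for $p=2$. Perturbed Newton methods were analyzed under 2-regularity by Izmailov, Kurennoy, and Solodov [9], and with a strongly semismooth derivative by Fischer, Izmailov, and Jelitte [4]. We treat only the unperturbed step (1). Griewank and Osborne [8] showed that Newton's method can behave in much more complicated ways at irregular singularities.

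From [5] we take the plan of first proving convergence in a narrow cone and then identifying starting points that lead into it. We are not aware of an earlier theorem for (1) that covers arbitrary collections of orders.

*Acceleration Techniques.* Variation of the step length was studied by Griewank [6,7] and in [2]. Kelley and Suresh [12] obtained superlinear convergence for smooth 2-regular problems by letting every second step length tend to 2. The last step of our cycle uses their idea. Kelley [11] reduced the number of Jacobian evaluations, and Mannel [14] enlarged the domains of such schemes by a preliminary Newton-like step. Oberlin and Wright [15, Section 3] expected a scheme of Kelley–Suresh type to work under strong semismoothness. Corollary 1 confirms this.

The other steps of our cycle remove one error component each, as in Richardson's method for linear systems [18]. What makes this possible here is that the relevant eigenvalues are the numbers $\mu_i$, which depend only on the orders.

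*Methods That Change the System.* The $p$-factor method [1] and deflation [13] restore quadratic convergence by using higher derivatives. Karapetyants, Kolmogorov, and Zapata [10] obtain R-superlinear convergence with first derivatives by tracking a homotopy, for isolated analytic zeros of corank one. Our iteration changes only the length of the Newton step, and needs neither analyticity nor a bound on the corank. It does need $\mathcal M\neq\emptyset$.

## 4 Convergence to a Singularity of Mixed Order

**Assumption 1** *$F$ has a graded expansion at $x^*$ with a Dini modulus $\omega$, and $\mathcal M\ne\emptyset$.*

**Theorem 1** *Suppose Assumption 1 holds. Let $\alpha_k\in(0,p)$ have period $\ell$, put $\pi(\mu):=\prod_{k=0}^{\ell-1}(1-\alpha_k\mu)$, and suppose that*

$$|\pi(\mu_i)|<\pi(1/p),\qquad i=1,\dots,r-1.\tag{8}$$

*Then there is a starlike domain $\mathcal R$ about $x^*$, containing a truncated cone around every admissible direction, with the following property. For $x_0\in\mathcal R$, the iterates (1) are well defined and converge to $x^*$, the directions $(x_k-x^*)/\|x_k-x^*\|$ converge to a point of $\mathcal M$, and*

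$$\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=1-\frac{\alpha_k}p+o(1).\tag{9}$$

*Condition (8) always holds for Newton's method, which therefore converges with ratio $1-1/p$.*

For $\alpha_k\equiv1$ we have $\pi(\mu_i)=(p_i-1)/p$, which gives (8). The rest of the proof occupies this section.

### 4.1 Preliminaries

Multiplying $F$ and $H$ by a nonsingular matrix leaves $V$, $V_0$, $\mathcal U$, and $\mathcal M$ unchanged, and changes $\omega$ by a constant factor. We may therefore assume that the $Y_i$ are mutually orthogonal.

**Lemma 1** *Let $Q\subset\mathcal U$ be compact, with $\|u\|\le R$ on $Q$. There is a constant $c$ such that, for all $u\in Q$ and all sufficiently small $s>0$, the matrix $F'(su)$ is nonsingular and*

$$\|s^{-1}V(su)-V_0(u)\|\le c\,\omega(Rs).$$

*Proof* Integrating (4) along a ray gives $\|P_i(F(x)-H(x))\|\le\omega(\|x\|)\|x\|^{p_i}$. Put $F_s(u):=\sum_is^{-p_i}P_iF(su)$. By this bound, (4), and homogeneity,

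$$\|F_s(u)-H(u)\|+\|F_s'(u)-H'(u)\|=O(\omega(Rs))$$

uniformly on $Q$. Both $H$ and $(H')^{-1}$ are bounded on $Q$. Hence $F_s'(u)$ is nonsingular for small $s$, and $F_s'(u)^{-1}F_s(u)=V_0(u)+O(\omega(Rs))$. By the chain rule, the left side equals $s^{-1}V(su)$. ∎

**Lemma 2** *Suppose the model iterates $v_0=t,\dots,v_{m-1}$ lie in $\mathcal U$, and let $x_0=su$. Then $x_1,\dots,x_m$ are defined for $u$ near $t$ and small $s>0$, and $x_m/s\to v_m$ as $(u,s)\to(t,0)$.*

*Proof* Suppose $x_k/s\to v_k$ for some $k<m$. Lemma 1, applied on a compact neighborhood of $v_k$, gives $V(x_k)/s\to V_0(v_k)$. Hence $x_{k+1}/s\to v_{k+1}$. ∎

### 4.2 The Form of a Step near $\mathcal M$

Fix $d\in\mathcal M\cap\mathcal S$ and a closed ball $B\subset\mathcal U$ centered at $d$, of radius at most $1/2$. We separate the expected contraction from the iterates by writing

$$x_k=s_ku_k,\qquad s_{k+1}=(1-\alpha_k/p)s_k,\tag{10}$$

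and call $u_k$ the *scaled iterates*.

Consider a step of length $\alpha\in(0,p)$ from $su$, with $u\in B$ and $s$ small. Put $b=\alpha/(p-\alpha)$. By (5) and Lemma 1, the next scaled iterate is

$$u_+=u-b\,H'(u)^{-1}\Delta Z(u)+b\,e,\qquad\|e\|\le c_0\,\omega(2s).\tag{11}$$

After enlarging $c_0$, we also have

$$\|u_+-u\|\le c_0\,b\,\big(\|Z(u)\|+\omega(2s)\big).\tag{12}$$

Neither $c_0$ nor the permitted range of $s$ depends on $\alpha$.

Set $\chi=0$ if $Z$ is the restriction of a linear map, and $\chi=1$ otherwise.

**Lemma 3** *Let $a_1,\dots,a_m\in(0,p)$, with $m\ge0$, and let $A$ act on each $Y_i$ as multiplication by*

$$\prod_{k=1}^m\frac{1-a_k\mu_i}{1-a_k/p}.$$

*There is a constant $c\ge1$ such that the following holds for all sufficiently small $\delta>0$. Let $\|u-d\|\le\delta$ and $0<s\le\delta$, and put $z=\|Z(u)\|$ and $w=\omega(2s)$. Then the steps of lengths $a_1,\dots,a_m$ from $su$ are defined, their scaled iterates $u^{(0)}=u,\dots,u^{(m)}$ lie in $B$, and*

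$$\max_k\|u^{(k)}-u\|\le c(z+w),\qquad\|Z(u^{(m)})-AZ(u)\|\le c(\chi z^2+w).\tag{13}$$

*Proof* The maps $Z$ and $Z'$ are Lipschitz on $B$, and $Z(d)=0$. Thus $z+w\to0$ as $\delta\to0$. The scales in (10) decrease, so (12) and induction on $k$ give

$$\|u^{(k)}-u\|+\|Z(u^{(k)})\|=O(z+w).$$

For small $\delta$, this keeps each successive point in $B$ and proves the first bound.

Since $Z'(u)H'(u)^{-1}=I-P_r$, Taylor's formula and (11) give

$$Z(u^{(k)})=(I-b_k\Delta)Z(u^{(k-1)})+O\big(w+\chi(z+w)^2\big),\qquad b_k=\frac{a_k}{p-a_k}.$$

On $Y_i$, the operator $I-b_k\Delta$ is multiplication by

$$1-b_k(p-p_i)=\frac{1-a_k\mu_i}{1-a_k/p}.$$

Composing the $m$ steps and using $(z+w)^2=O(z^2+w)$ proves the second bound. ∎

### 4.3 Convergence from a Cone

Apply Lemma 3 to one period $\alpha_0,\dots,\alpha_{\ell-1}$. By (8), $A$ has norm less than 1 on $Y_1\oplus\dots\oplus Y_{r-1}$, where $Z$ takes its values. Put

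$$z_j=\|Z(u_{j\ell})\|,\qquad w_j=\omega(2s_{j\ell})=\omega\big(2s_0\,\pi(1/p)^j\big).$$

For every sufficiently small $\delta$, the quadratic term in (13) can be absorbed into the linear one. So there is $q\in(0,1)$ such that

$$z_{j+1}\le qz_j+cw_j\qquad\text{whenever }\|u_{j\ell}-d\|\le\delta\text{ and }s_0\le\delta.\tag{14}$$

Let $\|u_0-d\|<\eta$ and $s_0<\eta$, where $\eta\le\delta$. By (3), the sum $W:=\sum_jw_j$ is finite and tends to zero with $\eta$. So does $z_0$.

Suppose that $u_0,u_\ell,\dots,u_{j\ell}$ are within $\delta$ of $d$. Summing (14) gives $\sum_{i\le j}z_i\le(z_0+cW)/(1-q)$. By (13), for all $k\le(j+1)\ell$,

$$\|u_k-d\|\le\eta+c\sum_{i\le j}(z_i+w_i)\le\eta+c\Big(\frac{z_0+cW}{1-q}+W\Big).$$

The last expression does not depend on $j$, and is at most $\delta$ when $\eta$ is small. By induction, all iterates are defined and

$$\|u_k-d\|\le\delta\qquad\text{for all }k.\tag{15}$$

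Moreover $\sum_j(z_j+w_j)<\infty$, so (13) shows that $u_k$ is a Cauchy sequence. Its limit lies in $B$ and is a zero of $Z$, so it belongs to $\mathcal M$. By (10), all conclusions of Theorem 1 hold for $x_0\in\mathcal C(d,\eta)$.

### 4.4 The Starlike Domain

Let $t$ be admissible, with limiting direction $d$, and take $\eta$ from Section 4.3. Choose a multiple $m$ of $\ell$ such that $\big\|v_m/\|v_m\|-d\big\|<\eta$. By Lemma 2, there is $\eta_t>0$ such that $x_0\in\mathcal C(t,\eta_t)$ implies $x_m\in\mathcal C(d,\eta)$. Section 4.3 then applies from index $m$. The union of the sets $\mathcal C(t,\eta_t)$ is the required domain $\mathcal R$. This proves Theorem 1. ∎

## 5 Acceleration of Newton's Method

By (9), a step of length close to $p$ removes most of the error. By (11), it also greatly magnifies $Z$. Lemma 3 provides the remedy: a step of length $1/\mu_i$ removes the $Y_i$ component of $Z$ to first order.

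Fix a list $a_1,\dots,a_{\ell-1}\in(0,p)$ that contains the numbers

$$\frac1{\mu_i}=\frac p{p+1-p_i},\qquad i=1,\dots,r-1.$$

The shortest such list has $\ell=r$. In cycle $j=0,1,\dots$ we use the step lengths

$$a_1,\ \dots,\ a_{\ell-1},\ p(1-\varepsilon_j),\qquad0<\varepsilon_j<1.\tag{16}$$

Put $\Lambda:=\prod_{k=1}^{\ell-1}(1-a_k/p)$.

**Theorem 2** *Suppose Assumption 1 holds, and choose $\varepsilon_j$ in one of the following ways.*

*(a) $\varepsilon_j$ is a constant in $(0,1)$.*

*(b) $\varepsilon_j$ is the sequence (22) below, which depends only on $\omega$ and tends to zero.*

*(c) $\omega(\rho)=O(\rho^\theta)$ with $0<\theta\le1$, and $\varepsilon_j=2^{-\kappa^j}$ with $1<\kappa<1+\frac\theta{2+\theta}$. If $Z$ is linear, any $1<\kappa<1+\theta$ is allowed.*

*Then there is a starlike domain about $x^*$, containing a truncated cone around every finitely admissible direction, from which the iterates (1), (16) are well defined and converge to $x^*$, with*

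$$\frac{\|x_{(j+1)\ell}-x^*\|}{\|x_{j\ell}-x^*\|}=\Lambda\,\varepsilon_j\,(1+o(1)).\tag{17}$$

*In cases (b) and (c), the sequence $x_{j\ell}$ thus converges Q-superlinearly. In case (c) it has order $\kappa$, in the sense that $\log\|x_{(j+1)\ell}-x^*\|/\log\|x_{j\ell}-x^*\|\to\kappa$.*

Case (a) follows from Theorem 1, because $\pi(\mu_i)=0$ for $i<r$. We prove the other two cases together.

### 5.1 Definitions

Let $\sigma_0=1$ and $\sigma_j=\varepsilon_0\cdots\varepsilon_{j-1}$. In Section 5.3 we exhibit, in each case, numbers $\zeta_j>0$ and $L>0$ such that

$$\sum_j\zeta_j<\infty,\qquad\chi\zeta_j^2\le L\,\varepsilon_j\zeta_{j+1},\qquad\omega(\sigma_j)=o(\varepsilon_j\zeta_{j+1}).\tag{18}$$

Fix $d\in\mathcal M\cap\mathcal S$ and a cycle index $J$. Suppose $x_{J\ell}\in\mathcal C(d,\eta)$, and start the scaling (10) there, with $\|u_{J\ell}-d\|<\eta$ and $s_{J\ell}<\eta$. For $j\ge J$, put $z_j=\|Z(u_{j\ell})\|$ and $w_j=\omega(2s_{j\ell})$. Since $s_{j\ell}\le\eta\sigma_j/\sigma_J$, we have

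$$w_j\le E(\eta)\,\varepsilon_j\zeta_{j+1},\qquad E(\eta):=\sup_{j\ge J}\frac{\omega(2\eta\sigma_j/\sigma_J)}{\varepsilon_j\zeta_{j+1}}.\tag{19}$$

Each term of the supremum tends to zero with $\eta$. For $2\eta\le\sigma_J$, the terms are dominated by a fixed null sequence, by (18). Hence $E(\eta)\to0$ as $\eta\to0$.

### 5.2 The Induction

Take $c$ and a small $\delta$ from Lemma 3 for the list $a_1,\dots,a_{\ell-1}$. For this list, $AZ\equiv0$. Let $\eta\le\delta$, and suppose $\|u_{j\ell}-d\|\le\delta$. The first $\ell-1$ steps of cycle $j$ then stay within $c(z_j+w_j)$ of $u_{j\ell}$. They end at a point $u'\in B$ with

$$\|Z(u')\|\le c(\chi z_j^2+w_j).$$

The last step has $b=(1-\varepsilon_j)/\varepsilon_j\le1/\varepsilon_j$. By (12) and the Lipschitz property of $Z$, there is a constant $c_1\ge1$, independent of $j$ and $\eta$, such that

$$\|u_{(j+1)\ell}-u'\|\le c_1\frac{\chi z_j^2+w_j}{\varepsilon_j},\qquad z_{j+1}\le c_1\frac{\chi z_j^2+w_j}{\varepsilon_j}.\tag{20}$$

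The second inequality holds provided that $u_{(j+1)\ell}\in B$.

Choose $\tau>0$ such that $c_1L\tau\le\frac12$ and $(2c+1)\tau\sum_j\zeta_j\le\delta/2$. Then choose $\eta\le\delta/2$ such that $c_1E(\eta)\le\tau/2$, and such that $\|Z(u)\|\le\tau\zeta_J$ whenever $\|u-d\|<\eta$. We claim that

$$\|u_{j\ell}-d\|\le\delta\quad\text{and}\quad z_j\le\tau\zeta_j\qquad\text{for all }j\ge J.\tag{21}$$

The choice of $\eta$ gives (21) for $j=J$. Suppose it holds up to $j$. By (18) and (19),

$$c_1\frac{\chi z_j^2+w_j}{\varepsilon_j}\le c_1\big(L\tau^2+E(\eta)\big)\zeta_{j+1}\le\tau\zeta_{j+1}.$$

In particular, $w_j\le\tau\zeta_{j+1}$. Every scaled iterate of cycle $j$, including $u_{(j+1)\ell}$, is therefore within

$$c\tau\zeta_j+(c+1)\tau\zeta_{j+1}$$

of $u_{j\ell}$. The corresponding bounds hold for the earlier cycles, and their sum is at most $\delta/2$. Thus $\|u_{(j+1)\ell}-d\|\le\delta$. The second inequality in (20) now gives $z_{j+1}\le\tau\zeta_{j+1}$, which completes the induction.

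The displacement bounds are summable and $z_j\to0$, so $u_k$ converges to a point of $\mathcal M$. Since $s_{(j+1)\ell}=\Lambda\varepsilon_js_{j\ell}$, we obtain convergence of $x_k$ and (17).

Now let $t$ be finitely admissible. Choose $J$ with $v_{J\ell}\in\mathcal M$, and let $d=v_{J\ell}/\|v_{J\ell}\|$. By Lemma 2, all starting points in some truncated cone around $t$ lead to $x_{J\ell}\in\mathcal C(d,\eta)$. The union of these cones is the required domain.

### 5.3 Convergence Rate

It remains to verify (18) and to compute the order.

*Case (b).* Put

$$\gamma_j:=\sum_{i=0}^j2^{i-j}\big(\omega(2^{-i})+2^{-i}\big).$$

These numbers are positive, and summable by (3). They satisfy $\gamma_j\ge\omega(2^{-j})$ and $\gamma_{j+1}\ge\gamma_j/2$. With $T_j:=\sum_{i\ge j}\gamma_i$, define

$$\varepsilon_j:=\tfrac12\,(T_j/T_0)^{1/4},\qquad\zeta_j:=\gamma_j/\sqrt{T_j}.\tag{22}$$

Then $\zeta_j\le2(\sqrt{T_j}-\sqrt{T_{j+1}})$, so $\sum_j\zeta_j<\infty$. We also have $\zeta_{j+1}\ge\zeta_j/2$, $\zeta_j\le\sqrt{T_j}$, and $\sigma_j\le2^{-j}$. Therefore

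$$\frac{\max\{\zeta_j^2,\ \omega(\sigma_j)\}}{\varepsilon_j\zeta_{j+1}}\le\frac{2\sqrt{T_j}}{\varepsilon_j}=O(T_j^{1/4})\to0.$$

*Case (c).* Here $\varepsilon_{j+1}=\varepsilon_j^\kappa$ and $\sigma_j=(2\varepsilon_j)^{1/(\kappa-1)}$. For $\zeta_j=\varepsilon_j^\nu$ with $\nu>0$, condition (18) holds if

$$1+\nu\kappa<\frac\theta{\kappa-1},\qquad\text{and, when }\chi=1,\quad2\nu\ge1+\nu\kappa.$$

If $\chi=0$ and $\kappa<1+\theta$, any sufficiently small $\nu$ works. If $\chi=1$, take $\nu=1/(2-\kappa)$. The first inequality then reads $2/(2-\kappa)<\theta/(\kappa-1)$, which is equivalent to $\kappa<1+\theta/(2+\theta)$. Finally, (17) gives

$$\log\|x_{j\ell}\|=-\frac{\log2}{\kappa-1}\,\kappa^j+O(j),$$

so the order is $\kappa$. This proves Theorem 2. ∎

### 5.4 Consequences

Proposition 1 and the two theorems, with $\ell=2$ and $a_1=1$ in (16), give the following result in the setting of [15].

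**Corollary 1** *In the setting of Section 2.3, suppose that (6) holds with a Dini modulus and that $F$ is 2-regular in some direction of $N$. Each of the following holds on a starlike domain containing a truncated cone around every direction that satisfies (7).*

*(i) Newton's method converges to $x^*$ with ratio $1/2$.*

*(ii) Alternating the step lengths $1$ and $\alpha\in(0,2)$ gives the two-step ratio $\frac12(1-\frac\alpha2)$.*

*(iii) Alternating $1$ and $2(1-\varepsilon_j)$, with $\varepsilon_j$ from (22), gives Q-superlinear convergence of $x_{2j}$.*

*(iv) If $F'$ is strongly semismooth at $x^*$, then for any $\kappa\in(1,2)$ the choice $\varepsilon_j=2^{-\kappa^j}$ gives convergence of $x_{2j}$ with order $\kappa$.*

The method (16) does not use $H$ or the subspaces $Y_i$. If the orders are integers, it does not need the intermediate orders either. Indeed, the first $p-1$ entries of (2) contain every possible $1/\mu_i$ with $i<r$, and they give $\Lambda=1/p$.

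The value of $p$ can be read from the Newton iteration. Along a Newton sequence from Theorem 1, Lemma 1 and (5) give $\|V(x_{k+1})\|/\|V(x_k)\|\to1-1/p$. The directions of this sequence converge to a point of $\mathcal M$, so the sequence eventually stays in the domain of Theorem 2. One may therefore switch to (16) at any sufficiently late iteration.

We do not claim that the orders in Theorem 2(c) are optimal. Nor do we claim that almost every direction is admissible in general, although Section 7.2 gives an example where this is so.

## 6 Sharpness of the Conditions

### 6.1 The Regularity Condition

Call $d\in\mathcal S$ *stable* if for every $\delta>0$ there is $\eta>0$ with the following property: Newton's method is well defined from each $x_0\in\mathcal C(d,\eta)$ and converges to $x^*$, and all errors $x_k-x^*$ are nonzero and have directions within $\delta$ of $d$.

**Theorem 3** *Let $F$ have a graded expansion with a Dini modulus. A direction $d\in\mathcal U\cap\mathcal S$ is stable if and only if $d\in\mathcal M$.*

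*Proof* Sufficiency follows from Section 4.3 and (15).

Let $d$ be stable. By Lemma 2, the vector $d-V_0(d)$ is zero or has direction $d$. Hence $V_0(d)=\mu d$ for some $\mu$, and Euler's identity gives $H(d)=\mu DH(d)$. Since $DH(d)=H'(d)d\ne0$, the vector $H(d)$ is an eigenvector of $D$. So it lies in a single $Y_j$, and we must show that $j=r$.

Suppose $j<r$, and fix $0\ne y\in Y_r$. For small $\tau>0$, the inverse function theorem gives points $u_\tau$ with $H(u_\tau)=H(d)+\tau y$ and $u_\tau\to d$ as $\tau\to0$. We show that the model Newton iteration from $u_\tau/\|u_\tau\|$ reaches a nonzero point whose direction lies outside a fixed closed neighborhood of $d$. By Lemma 2, this contradicts stability.

If $p_j=1$, then

$$u_\tau-V_0(u_\tau)=H'(u_\tau)^{-1}(D-I)H(u_\tau)=(p-1)\tau H'(u_\tau)^{-1}y.$$

The direction of this vector tends to that of $H'(d)^{-1}y$. The latter is not parallel to $d$, because $H'(d)d\in Y_j$.

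If $p_j>1$, put $X=(I-P_j)H$. By Euler's identity, the model step from a unit vector $t$ near $d$ leads to a positive multiple of

$$\tilde t=t+\frac1{p_j-1}H'(t)^{-1}(D-p_jI)X(t).$$

We have $\|\tilde t\|=1+O(\|X(t)\|)$. For $t_+=\tilde t/\|\tilde t\|$, Taylor's formula and homogeneity therefore give

$$X(t_+)=\frac{D-I}{p_j-1}X(t)+O(\|X(t)\|^2).$$

The multiplier on $Y_r$ is $(p-1)/(p_j-1)>1$, and all the other multipliers are nonnegative and smaller. Hence, in a small fixed closed neighborhood of $d$, the inequality $\|(I-P_r)X\|\le\|P_rX\|$ is preserved, and while it holds $\|P_rX\|$ grows by at least a fixed factor greater than 1.

At $u_\tau/\|u_\tau\|$ we have $(I-P_r)X=0$ and $P_rX\ne0$. The model directions must therefore leave the neighborhood. ∎

### 6.2 The Step Lengths

For any given orders, define $F:\mathbb R^r\to\mathbb R^r$ by

$$F_i(\xi_1,\dots,\xi_r)=|\xi_r|^{p_i-1}\xi_i,\qquad i=1,\dots,r.\tag{23}$$

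Assumption 1 holds with $H=F$ and $K=\{\xi_r\ne0\}$. The cone $\mathcal M$ is the $\xi_r$-axis without the origin.

**Proposition 2** *For (23), suppose $x_0$ has no zero component and the iterates (1) stay in $K$.*

*(i) If periodic step lengths in $(0,p)$ violate (8), the directions of $x_k$ do not converge to a point of $\mathcal M$.*

*(ii) If $\|x_k\|^{1/k}\to0$, then each of $1/\mu_1,\dots,1/\mu_r$ lies in the closure of $\{\alpha_k\mid k\ge0\}$, whatever rule produced the step lengths.*

*Proof* On $K$, the Jacobian is triangular and nonsingular. The derivative of $F_i$ along $(\mu_1\xi_1,\dots,\mu_r\xi_r)$ equals $((p_i-1)/p+\mu_i)F_i=F_i$. Hence $V(x)=\operatorname{diag}(\mu_i)\,x$, and step $k$ multiplies $\xi_i$ by $1-\alpha_k\mu_i$.

If (8) fails for $i$, the positive ratio $|\xi_i/\xi_r|$ does not decrease over a period. This proves (i). If $1/\mu_i$ is outside the closure of the step lengths, the factors $|1-\alpha_k\mu_i|$ are bounded away from zero. This proves (ii). ∎

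So, on this problem, every superlinear step-length rule must take or approach each of the values on which (16) is built.

### 6.3 The Dini Condition

**Theorem 4** *Let $\omega$ be a modulus that is not a Dini modulus, and let $\alpha_k\in(0,2)$ be periodic. There is a $C^2$ map $F:\mathbb R^2\to\mathbb R^2$, whose only zero is $0$, with the following properties.*

*(i) $F'(0)=0$, $\|F''(x)-F''(0)\|\le\omega(\|x\|)$, and $F$ is 2-regular in every direction off the coordinate axes.*

*(ii) Every nonempty starlike domain about $0$ contains a starting point from which (1) reaches a point where the Newton equation has no solution.*

*In particular, $F'$ is semismooth and all hypotheses of Theorem 1 except the Dini condition hold, but its conclusion fails.*

*Proof* Put $\xi_k=\prod_{j<k}(1-\alpha_j/2)$. Choose $h\in(0,\frac12)$ so that the intervals $[(1-h)\xi_k,(1+h)\xi_k]$ are disjoint. Take a smooth function $\phi$ supported in $(-h,h)$, with $\phi(0)=0$ and $\phi'(0)=1$. Define

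$$c_k=\frac{\omega(\xi_k/2)}{\max|\phi''|},\qquad\Theta(\xi)=-\sum_{k\ge0}c_k\,\xi_k^2\,\phi\Big(\frac{|\xi|}{\xi_k}-1\Big),\qquad F(\xi,y)=\big(\xi^2,\ y^2+\Theta(\xi)\big).$$

For $\xi\ne0$ we have $|\Theta''(\xi)|\le\omega(|\xi|)$. Integrating from the inner end of each interval gives $|\Theta'(\xi)|\le|\xi|\,\omega(|\xi|)$ and $|\Theta(\xi)|\le\xi^2\omega(|\xi|)$. Thus $F\in C^2$ and (i) holds. The map $H(\xi,y)=(\xi^2,y^2)$ is a graded expansion with $r=1$ and modulus $\omega$.

Since $\Theta(\xi_k)=0$ and $\Theta'(\xi_k)=-c_k\xi_k$, we have for $y\ne0$

$$V(\xi_k,y)=\Big(\frac{\xi_k}2,\ \frac y2+\frac{c_k\xi_k^2}{4y}\Big).$$

A step of length $\alpha_k$ therefore takes $\xi_k(1,t_k)$ to $\xi_{k+1}(1,t_{k+1})$, where

$$t_{k+1}=t_k-\frac{\beta_k}{t_k},\qquad\beta_k=\frac{\alpha_kc_k}{2(2-\alpha_k)}.\tag{24}$$

A modulus that is not Dini is positive, so $\beta_k>0$. Also $\beta_k\to0$, and $\sum_k\beta_k=\infty$ by (3). If $t_k=0$, the first component $v$ of a solution of the Newton equation would have to satisfy both $2\xi_kv=-\xi_k^2$ and $c_k\xi_kv=0$, which is impossible.

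Consider a nonempty starlike domain. Since $F$ is even in $\xi$, we may assume that the domain contains a point with $\xi>0$. It then contains a segment $\{\xi_m(1,t)\mid t\in I_m\}$, where $m$ is a multiple of the period and $I_m$ is a compact interval of length $\lambda>0$. Number the iterates from this segment starting at $m$, and suppose that none of them ever has $t_k=0$.

The successive images $I_k$ of $I_m$ under (24) are then intervals that avoid $0$. The map in (24) has derivative at least 1 on each half-line, so every $I_k$ has length at least $\lambda$. Choose $k_0\ge m$ such that $\beta_k<\lambda^2$ for $k\ge k_0$. For such $k$, the endpoint of $I_k$ farthest from $0$ keeps its sign under (24). Hence all $I_k$ with $k\ge k_0$ lie on the same side of $0$. As (24) is odd, we may take this to be the positive side.

Each orbit is then positive and decreasing from index $k_0$ on, so $t_{k+1}\le t_k-\beta_k/t_{k_0}$. This contradicts $\sum_k\beta_k=\infty$. ∎

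## 7 Application to Nonlinear Complementarity Problems

### 7.1 The Nonlinear-Equations Reformulation

The problem of finding $x\ge0$ with $f(x)\ge0$ and $x^Tf(x)=0$ is equivalent to $\Psi(x)=0$, where [3,15]

$$\Psi_i(x)=\psi(x_i,f_i(x)),\qquad\psi(a,b)=2ab-\min(0,a+b)^2.$$

In this section, subscripts denote components. Let $x^*$ be a solution, and let $f$ be continuously differentiable near it. For each $i$ with $f_i(x^*)=0$, assume that

$$\|\nabla f_i(x^*+u)-\nabla\varphi_i(u)\|\le\omega_0(\|u\|)\,\|u\|^{q_i-1}\tag{25}$$

for small $u$. Here $\varphi_i$ is a homogeneous polynomial of degree $q_i\ge1$, and $\omega_0$ is a Dini modulus. If $f_i$ is smooth and vanishes to finite order, we can take $\varphi_i$ to be its first nonzero Taylor term.

Fix $d\in\mathcal S$ such that $d_i\ne0$ whenever $x_i^*=f_i(x^*)=0$ and $q_i\ge2$. Define leading terms $H_i$ and orders $m_i$ as follows.

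| Index $i$ | $H_i(u)$ | $m_i$ |
|---|---|---|
| $f_i(x^*)>0$ | $2f_i(x^*)u_i$ | $1$ |
| $x_i^*>0$ | $2x_i^*\varphi_i(u)$ | $q_i$ |
| $x_i^*=f_i(x^*)=0$, $q_i=1$ | $\psi(u_i,\varphi_i(u))$ | $2$ |
| $x_i^*=f_i(x^*)=0$, $q_i\ge2$, $d_i>0$ | $2u_i\varphi_i(u)$ | $q_i+1$ |
| $x_i^*=f_i(x^*)=0$, $q_i\ge2$, $d_i<0$ | $-u_i^2$ | $2$ |

**Theorem 5** *Assume (25), and let $p=\max_im_i>1$. Suppose that $H_i(d)=0$ whenever $m_i<p$, and that $\nabla H_1(d),\dots,\nabla H_n(d)$ are linearly independent. Then $\Psi$ satisfies Assumption 1, with $d\in\mathcal M$ and modulus $O(\omega_0(\rho)+\rho)$. Consequently, Newton's method for $\Psi$ converges to $x^*$ with ratio $1-1/p$ from a nonempty starlike domain, and Theorem 2 applies.*

*Proof* Group the coordinates of $\Psi$ by their orders. Let $K$ consist of all $u\ne0$ such that $\operatorname{sign}(d_i)u_i>\frac12|d_i|\|u\|$ for the indices in the last two rows of the table. Write $\rho=\|u\|$ and $f_i=f_i(x^*+u)$. Integration of (25) gives $f_i=\varphi_i(u)+O(\omega_0(\rho)\rho^{q_i})$.

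In the first two rows, $\Psi_i=2(x_i^*+u_i)f_i$ for small $u$. By the product rule, $\nabla\Psi_i-\nabla H_i$ is $O(\rho)$ in the first row and $O((\omega_0(\rho)+\rho)\rho^{q_i-1})$ in the second.

In the third row, the difference is $O(\omega_0(\rho)\rho)$, because $\nabla\psi$ is Lipschitz and vanishes at the origin.

In the last two rows, $u_i+f_i$ has the sign of $d_i$ for small $u\in K$. Hence $\Psi_i=2u_if_i$ in the fourth row and $\Psi_i=-u_i^2-f_i^2$ in the fifth. The gradient differences are $O(\omega_0(\rho)\rho^{q_i})$ and $O(\rho^{2q_i-1})$, respectively.

These bounds prove (4). The remaining hypotheses state that $d\in\mathcal M$. ∎

### 7.2 An Example with Three Orders

Consider

$$f(x)=\begin{bmatrix}x_1-1+(x_3-1)^2\\x_2+x_3-1+(x_1-1)^2\\(x_3-1)^3+x_2^4\end{bmatrix},\qquad x^*=(1,0,1).$$

With $y=2u_2+u_3$, the table gives

$$H(u)=\Big(2u_1,\ \tfrac12\big(y|y|-u_3^2\big),\ 2u_3^3\Big)$$

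on $K=\mathbb R^3\setminus\{0\}$, with orders $1,2,3$ and modulus $O(\rho)$.

The third component of $\Psi$ vanishes to third order, so 2-regularity fails in every direction. The convergence results of [4,9,15] therefore do not apply. Neither does [5], since the two degenerate equations have different orders and $\Psi$ is not twice differentiable. On the other hand,

$$\mathcal U=\{yu_3\ne0\},\qquad\mathcal M=\{u_1=0,\ y=|u_3|>0\},$$

so Assumption 1 holds.

A model Newton step sends $u_1$ to $0$, $u_3$ to $\frac23u_3$, and $y$ to $y/2+u_3^2/(6|y|)$. The ratio $\nu=y/|u_3|$ thus obeys

$$\nu_+=\frac14\Big(3\nu+\frac1{|\nu|}\Big).$$

A negative $\nu$ increases by at least $1/2$ at each step. A positive $\nu$ is mapped into $[\sqrt3/2,\infty)$, where the map is a contraction with fixed point 1. The map is finite-to-one, so only countably many initial values ever reach $0$. Hence almost every direction is admissible.

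By Theorem 1, Newton's method converges with ratio $2/3$ from a starlike domain that contains a truncated cone around almost every direction. From any sufficiently late Newton iterate, the cycle $1,\frac32,\alpha$ with $0<\alpha<3$ has the three-step ratio $\frac13(1-\frac\alpha3)$. The cycle $1,\frac32,3(1-2^{-\kappa^j})$ has three-step order $\kappa$, for any $\kappa\in(1,\frac43)$.
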